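\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{A Dichotomy for Adversarially Robust Sketching\\ of Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small linear sketch for $\ell_0$ or $\ell_2$ estimation can be broken by a number of adaptive queries that is polynomial in the size of the sketch. We determine, up to polynomial factors and an arbitrarily small loss in accuracy, which Lipschitz functions share this weakness. Let $f:\{0,1\}^n\to\R$ change by at most $1/n$ when one bit changes. For every $k$, $\eps$ and $\delta$ there is a $Q=\poly(k,\log n,1/\delta)$ such that one of the following holds. Either $Q$ fixed integer linear forms determine $f$ to within $\eps+\delta$ on every input, or a single black-box attack with $Q$ queries forces error greater than $\eps$ from every $k$-bit sketch, with probability $0.9$. Here a sketch is any function of the input that can be updated under insertions, which includes linear and union-composable sketches. The estimator sees each query only through its sketch, but may be randomized, stateful and computationally unbounded. The theorem extends to bounded integer entries. The degree of the polynomial is large.

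Earlier attacks on general integer linear sketches need queries with large entries, while ours needs only bits. As a result, $\poly(k,\log n)$ queries break any $k$-bit sketch of a Lipschitz parameter of large simple graphs, such as triangle density, that beats the best estimate from the edge count by a constant. For frequencies at most a constant $M$ and a universe of size at least $\poly(k)$, we show that $\poly(k)$ queries break $\ell_0$ estimation within any fixed factor below $M$. A single counter achieves factor $M$.
\end{abstract}

\section{Introduction}
A sketch is a short summary of a vector that can be maintained as the vector changes. Sketches are the main tool for streams with deletions and for data spread over many machines. Most of them are randomized. The sketching map is drawn once and then reused, since summaries computed with different maps cannot be combined. The usual analysis assumes that inputs are independent of this map, and the assumption fails as soon as an input is chosen in view of earlier answers.

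\paragraph{Adaptive queries to a sketch.}
Adversarially robust streaming~\cite{BJWY22} studies such feedback; see~\cite{WZ26} for a survey. For sketches, the basic game is as follows. An attacker submits a vector, a responder sees its sketch and returns an estimate, and the attacker uses the estimate to choose the next vector. If a problem has a polylogarithmic sketch for oblivious inputs, then $k$ bits suffice for $\tilde\Omega(k^2)$ adaptive queries~\cite{HKM20}. Some problems admit far more. A sketch of $k$ random parities tests the equality of two strings for $2^{\Omega(k)}$ adaptive queries, and a counter reports $\sum_i x_i$ correctly forever.

\paragraph{Known attacks.}
Hardt and Woodruff~\cite{HW13} broke real linear sketches for the $\ell_2$ norm with polynomially many queries. Gribelyuk, Lin, Woodruff, Yu and Zhou~\cite{GLW24} broke integer sketches with $r$ rows for $\ell_0$ estimation with $\tilde{O}(r^8)$ queries, and later carried the $\ell_2$ attack over to the integers~\cite{GLW25}. Quadratic attacks are now known for both problems. Cohen, Nelson, Sarl\'os, Singhal and Stemmer~\cite{CNS26}, building on~\cite{AC24}, treat linear and union-composable cardinality sketches. Cohen and Stemmer~\cite{CS26}, building on~\cite{ACS25}, treat real linear $\ell_2$ sketches. For frequency moments $F_p$ with $p\le 2$, one can escape these attacks by letting the memory depend on the history of the stream~\cite{GLW26a,GLW26b}. The memory is then no longer a sketch of the current vector.

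\paragraph{Two limitations.}
These attacks rely on the particular function being estimated. A norm or a cardinality remains the same problem when restricted to $\poly(k)$ coordinates, and this is how a query bound independent of the dimension is typically obtained. A general function has no such restriction. Moreover, the attacks on integer matrices use large entries to hide the arithmetic structure of the matrix. The queries of~\cite{GLW24} match $\Theta(r\log n)$ moments and have entries of order $(r\log n)^2$, and those of~\cite{GLW25,CNS26} have entries polynomial in $n$. Such queries are illegal if the input is a set or a simple graph. This leaves the following question.

\begin{quote}
\emph{For which estimation problems can every $k$-bit sketch be broken by about $\poly(k)$ adaptive queries, using only legal inputs?}
\end{quote}

We answer it for Lipschitz functions. The only way to avoid such an attack is for the function to be nearly determined by a few fixed linear forms, in which case randomness was never needed.

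\subsection{Our Results}
Inputs are vectors in $\{0,\dots,M\}^n$. The main case is $M=1$.

\begin{definition}[Incremental sketch]
A \emph{$k$-bit incremental sketch} is a map $A:\{0,\dots,M\}^n\to\Gamma$ with $|\Gamma|\le 2^k$ such that, whenever $z_i<M$, the value $A(z+e_i)$ is determined by $A(z)$ and $i$.
\end{definition}

Linear sketches over any abelian group are incremental. For an integer matrix with $r$ rows and entries of size $\poly(n)$, we may take $k=O(r\log (nM))$. Union-composable sketches such as MinHash and HyperLogLog are incremental, and so is any combination of the two kinds. Our attack works against each fixed $A$, and hence against any distribution over sketches.

We use the informed responder model of~\cite{CNS26,CS26}. The \emph{responder} knows $A$ and the entire past, including the attacker's earlier coins. It has unlimited time, memory and randomness. Its only restriction is that it sees the current query $z$ through $A(z)$ alone. The attacker sees only the answers. We call $f$ \emph{Lipschitz} if $|f(x)-f(y)|\le\|x-y\|_1/(nM)$ for all $x,y$.

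\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $f:\{0,\dots,M\}^n\to\R$ be Lipschitz, and let $k\ge1$, $\eps\ge0$ and $0<\delta\le\frac12$. There is a $Q=\poly(k,\log(nM),1/\delta)$, given by a polynomial that does not depend on $f$, such that at least one of the following holds.
\begin{enumerate}
\item There is an integer matrix $\bC$ with at most $Q$ rows and entries in $[-n,n]$ such that $\bC x$ determines $f(x)$ to within $\eps+\delta$ for every $x$.
\item There is an attack with at most $Q$ queries in $\{0,\dots,M\}^n$ such that, for every $k$-bit incremental sketch and every responder, with probability at least $0.9$ at least a sixth of the answers have error greater than $\eps$.
\end{enumerate}
\end{theorem}

Thus a $k$-bit sketch that survives a fixed polynomial in $k\log(nM)/\delta$ queries can be replaced, at polynomial cost in size and additive cost $\delta$ in error, by a linear sketch that survives forever. The behavior of equality testing, where a small random sketch lasts exponentially long and no small deterministic sketch exists, cannot occur for Lipschitz functions.

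The attack takes $nM\cdot\poly(Q)$ arithmetic operations, given samples of pairs of inputs, with their $f$-values, from a distribution that does not depend on the sketch. Cryptographic assumptions therefore do not help against attackers with advice. The underlying result, Theorem~\ref{thm:main}, does not mention $f$ and also applies to gap problems. For symmetric problems the distribution and the linear forms are explicit.

\begin{theorem}[Symmetric problems]\label{thm:symmetric}
In the setting of Theorem~\ref{thm:dichotomy}, the attack exists in each of the following cases.
\begin{enumerate}
\item The function $f$ is invariant under permutations of the coordinates, $n\ge Q$, and no function of $\sum_i x_i$ is everywhere within $\eps+\delta$ of $f$.
\item The inputs are simple graphs on $v\ge Q$ vertices, $f$ is invariant under isomorphism, and no function of the number of edges is everywhere within $\eps+\delta$ of $f$.
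\end{enumerate}
\end{theorem}

For example, a constant number of sampled triples estimates the triangle density of an obliviously chosen graph to any constant additive error. A balanced complete bipartite graph and a near-clique with equally many edges have triangle densities $0$ and about $2^{-3/2}$. So on large graphs, $\poly(k,\log v)$ adaptive queries force constant error from every $k$-bit incremental sketch.

We also obtain a sharp threshold for the problem of~\cite{GLW24}. An \emph{$\alpha$-approximation} to $\|z\|_0$ is a number between $\|z\|_0$ and $\alpha\|z\|_0$.

\begin{theorem}[$\ell_0$ with bounded entries]\label{thm:lzero}
Fix $M\ge2$ and $1\le\alpha<M$. If $n\ge\poly(k)$, then $\poly(k)$ queries in $\{0,\dots,M\}^n$ force every $k$-bit incremental sketch and responder to fail at $\alpha$-approximating $\ell_0$, with probability at least $0.9$. On $\{-1,0,1\}^n$ the same holds for every $\alpha\ge1$, with $\poly(k,\alpha)$ in place of $\poly(k)$.
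\end{theorem}

The first bound on $\alpha$ is optimal, since $\sum_i z_i$ is an $M$-approximation.

We have not tried to reduce the degree of our polynomials, which is very large. Where the attacks of~\cite{GLW24,CNS26,CS26} apply, they use far fewer queries. Two other results are related in spirit. Li, Nguyen and Woodruff~\cite{LNW14} turn oblivious turnstile algorithms for very long streams into randomized linear sketches. Chen, Chakraborty, Pavan and Vinodchandran~\cite{CCPV26} prove linear space bounds for pseudodeterministic moment estimation, even with frequencies at most two. Neither gives a query-efficient attack.

\subsection{Technical Overview}
Take $M=1$, and say that $(x,y)$ is a conflicting pair if $f(y)-f(x)>2(\eps+\delta)$. An accurate responder must distinguish the Hamming balls of radius $\delta n$ around $x$ and $y$. By the minimax theorem, either a few linear forms separate all conflicting pairs, or there is a distribution on conflicting pairs whose difference $y-x$ has small second moment in every direction. We call such a distribution \emph{spread}, and it is all that the attack needs.

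\paragraph{Hiding the signal.}
Each query is drawn from a product distribution with some mean $p\in[0,1]^n$. Let $F(p)$ be the probability that the responder declares the query close to $y$. If the responder is accurate, then $F$ increases along the segment from $x$ to $y$, so it has a gradient there. This is the starting point of fingerprinting arguments~\cite{SU15,GLW24}.

We cannot learn an $n$-dimensional gradient with so few queries. Instead we find a vector $r$ whose entries are tiny on average, but whose inner product with the gradient is at least $1/\poly(k,\log n)$. We then add a random multiple of $r$ to the mean of every later query. Adding noise in learned directions is also the strategy of~\cite{CS26} for real $\ell_2$ sketches. A bit has room for only a limited amount of noise, so we freeze a coordinate once its room is used up. Freezing plays the role of accusation in~\cite{SU15,GLW24}.

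\paragraph{Pre-processing.}
For a real linear sketch under Gaussian noise, every gradient lies in the row space. We need a substitute for an arbitrary incremental sketch. On any $k+1$ coordinates, two distinct assignments have the same sketch, and exchanging them never changes $F$. Taylor expansion then expresses a signed sum of first derivatives of $F$ through higher derivatives. Collisions of subset sums were used in~\cite{CNS26} to absorb columns into large noise. We instead average over a \emph{random} set of $k+1$ coordinates. Such a set rarely contains a given pair, which has two effects. The higher derivatives contribute little, by Parseval's identity. Also, the signed sums span all but $\poly(k)$ dimensions on a good fraction of the coordinates. Repeating on the remaining coordinates gives a subspace of dimension $\poly(k,\log n)$, outside of which the gradient is essentially a bounded linear function of the Hessian. This takes the place of both the pre-processing and the moment matching of~\cite{GLW24}.

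\paragraph{Finding a direction.}
The part of the gradient inside the subspace cannot single out $y-x$. It must also correlate with the differences of other sampled pairs, and a signed average of these has tiny entries because the distribution is spread.

The Hessian term is a real obstacle. Moving the mean of a bit changes its variance, and a sketch can measure variance. However, a large Hessian produces a gradient of noticeable Euclidean norm after a small random shift of $p$. There, the average of the queries weighted by the answers is a suitable $r$. The responder knows our shifts and could try to flatten $F$ at exactly those points. Hypercontractivity shows that $k$ bits are too few to do so.

\paragraph{Bounding the number of phases.}
Once $r$ is part of the noise, later gradients have bounded correlation with it. Each useful new direction therefore increases a determinant on the low-dimensional subspace, or uses up the room of coordinates that the sketch depends on. Both can happen only polynomially often.

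\section{Preliminaries}
Until Section~\ref{sec:distribution}, we fix a $k$-bit incremental sketch $A:\{0,1\}^n\to\Gamma$, with $k\ge1$ an integer, and a number $0<\delta\le\frac12$. We set
\[
K=10^4\lceil k\log_2(2n)/\delta\rceil,\qquad \calC=[\delta/8,\,1-\delta/8]^n .
\]
We often use $K\ge10^4$ to absorb constants. The norm $\|\cdot\|$ is Euclidean, and matrices carry the Frobenius inner product. For $U\subseteq[n]$, we write $v_U$ for $v$ with the entries outside $U$ set to zero, and $\R^U$ for the vectors supported on $U$.

\subsection{Multilinear Extensions}
We write $z\sim p$ if the bits $z_j$ are independent with means $p_j$. A \emph{rule} is a function $R:\Gamma\to[0,1]$, which gives the probability of answering $1$ on each sketch value. Define
\[
F_\gamma(p)=\Pr_{z\sim p}[A(z)=\gamma],\qquad F_R(p)=\sum_{\gamma\in\Gamma}R(\gamma)F_\gamma(p).
\]
These are multilinear polynomials in $p$. For $I\subseteq[n]$, let $\partial_I=\prod_{j\in I}\partial_j$. The Fourier coefficient of $R\circ A$ at $I$ under $z\sim p$ is $\partial_IF_R(p)\prod_{j\in I}\sqrt{p_j(1-p_j)}$. For $p\in\calC$ we have $p_j(1-p_j)\ge1/K$, so Parseval's identity gives
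\begin{equation}\label{eq:parseval}
\sum_{|I|=d}(\partial_IF_R(p))^2\le K^d .
\end{equation}
In particular, $\|\nabla F_R(p)\|\le\sqrt K$ and $\|\nabla^2F_R(p)\|_F\le\sqrt2K$. The \emph{score} of $z$ is the vector $\phi^p(z)$ with entries $(z_j-p_j)/(p_j(1-p_j))$. For $p\in\calC$, $z\sim p$ and any fixed vector $a$,
\begin{equation}\label{eq:score}
\E[R(A(z))\phi^p(z)]=\nabla F_R(p),\qquad \E\ip{a}{\phi^p(z)}^2\le K\|a\|^2,\qquad\|\phi^p(z)\|_\infty\le K .
\end{equation}

\subsection{Hypercontractivity}
\begin{theorem}[General hypercontractivity, {\cite[Chapter 10]{OD14}}]\label{thm:hyper}
Consider a product of finite probability spaces in each of which every outcome has probability at least $\lambda$. Let $T_\eta$ multiply the degree-$d$ part of a function by $\eta^d$. If $q>2$ and $0\le\eta\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then $\|T_\eta h\|_2\le\|h\|_{q/(q-1)}$ for every $h$.
\end{theorem}

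The next lemma lets us control all rules at once.

\begin{lemma}\label{lem:envelope}
Let $p\in\calC$, let $\rho=K^{-2}$, and let $\sigma$ be uniform in $\{\pm1\}^n$. Then
\[
\sum_\gamma\|\nabla F_\gamma(p)\|\le\sum_\gamma\left(\E_\sigma\|\nabla F_\gamma(p+\rho\sigma)\|^2\right)^{1/2}\le K^2 .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\E_\sigma\nabla F_\gamma(p+\rho\sigma)=\nabla F_\gamma(p)$. For the second, multilinearity gives
\[
\E_\sigma\|\nabla F_\gamma(p+\rho\sigma)\|^2=\sum_{I\ne\emptyset}|I|\rho^{2(|I|-1)}(\partial_IF_\gamma(p))^2\le K^3\sum_IK^{-3|I|}(\partial_IF_\gamma(p))^2 .
\]
The last sum is at most $\|T_{1/K}h\|_2^2$, where $h$ is the indicator of $A(z)=\gamma$ and $z\sim p$. Theorem~\ref{thm:hyper} with $q=k+2$ and $\lambda=\delta/8$ gives $\|T_{1/K}h\|_2\le F_\gamma(p)^{1-1/q}$. By H\"older's inequality, $\sum_\gamma F_\gamma(p)^{1-1/q}\le|\Gamma|^{1/q}\le2$. Finally, $2K^{3/2}\le K^2$.
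\end{proof}

\subsection{Smooth Bounded Noise}
A \emph{smooth variable} $\xi$ has density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Let $\psi(\xi)=\pi\tan(\pi\xi/2)$. Direct calculation and integration by parts give, for every polynomial $h$,
\begin{equation}\label{eq:smooth}
\E\psi(\xi)=0,\qquad\E\psi(\xi)^2=\pi^2,\qquad\E[h(\xi)\psi(\xi)]=\E h'(\xi).
\end{equation}

\section{Pre-processing the Sketch}\label{sec:pre}
The following lemma is used only in the analysis. The attacker never learns the objects that it provides.

\begin{lemma}\label{lem:pre}
Let $U\subseteq[n]$ and $N_0\ge4K^3$. There are a set $J\subseteq U$ with $|J|<N_0$, a subspace $E\subseteq\R^{U\setminus J}$ of dimension at most $16K^5$, and weights $\omega_j\ge0$ with $\sum_j\omega_j\le K$, such that the following hold.
\begin{enumerate}
\item Let $\Pi$ be the orthogonal projection onto $E\oplus\R^J$, and let $\|v\|_\omega^2=\sum_j\omega_jv_j^2$. For all $v\in\R^U$, all rules $R$ and all $p\in\calC$,
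\[|\ip{\nabla F_R(p)}{v-\Pi v}|\le K^4\|v\|_\omega .\]
\item For each $v\in\R^{U\setminus J}$ orthogonal to $E$, there is an affine map $p\mapsto\bB(p)$ into matrices supported on $U\times U$ such that, for all rules $R$ and all $p,p'\in\calC$,
\begin{gather*}
\left|\ip{\nabla F_R(p)}{v}-\ip{\bB(p)}{\nabla^2F_R(p)}\right|\le K^6\|v\|_\infty/\sqrt{N_0},\\
\|\bB(p)\|_F\le K^4\|v\|_\infty,\qquad\|\bB(p)-\bB(p')\|_F\le K^4\|v\|_\infty\|p-p'\|_\infty .
\end{gather*}
\end{enumerate}
\end{lemma}

We first treat a fraction of the coordinates. Let $m=k+1\le K$.

\begin{lemma}\label{lem:level}
Let $S\subseteq[n]$ have size $N\ge m$. There are a set $G\subseteq S$ with $|G|\ge N/(2m)$ and a subspace $E_G\subseteq\R^G$ of dimension at most $16m^4$ with the following property. For each $v\in\R^G$ orthogonal to $E_G$, there are functions $\beta_I(p)$ such that, for all rules $R$, all $p\in[0,1]^n$ and all $d\ge2$,
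\begin{equation}\label{eq:level}
\ip{\nabla F_R(p)}{v}=\sum_{I\subseteq S,\ |I|\ge2}\beta_I(p)\,\partial_IF_R(p),\qquad\sum_{|I|=d}\beta_I(p)^2\le16N\|v\|^2\left(\frac{m^2}{N}\right)^d .
\end{equation}
The functions $\beta_I$ with $|I|=2$ are affine, and $\sum_{|I|=2}(\beta_I(p)-\beta_I(p'))^2\le16m^4\|v\|^2\|p-p'\|_\infty^2/N$.
\end{lemma}
\begin{proof}
\emph{Collisions.} For each $X\subseteq S$ of size $m$, choose distinct $a,a'\in\{0,1\}^n$ supported on $X$ with $A(a)=A(a')$, and let $w^X=a-a'$. Inserting coordinates one at a time shows that $A(a+z)=A(a'+z)$ for every $z$ supported outside $X$. So $F_R$ takes the same value whether we replace $p_X$ by $a$ or by $a'$. Expanding both values around $p$ gives
\begin{equation}\label{eq:collision}
\ip{\nabla F_R(p)}{w^X}=\sum_{I\subseteq X,\ |I|\ge2}\kappa_I^X(p)\,\partial_IF_R(p),\qquad\kappa_I^X(p)=\prod_{j\in I}(a'_j-p_j)-\prod_{j\in I}(a_j-p_j).
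\end{equation}
We have $|\kappa^X_I(p)|\le2$. When $|I|=2$ the quadratic terms cancel, so $\kappa^X_I$ is affine and $|\kappa^X_I(p)-\kappa^X_I(p')|\le2\|p-p'\|_\infty$.

\emph{Pruning.} Give each $X$ mass $\nu=1/\binom Nm$, and let $\calX$ initially contain all of them. The \emph{load} of $j$ is the mass of the sets $X\in\calX$ with $w_j^X\ne0$. While some $j$ has load strictly between $0$ and $1/(2N)$, delete the sets that contribute to its load. Each $j$ is used at most once, so mass at least $1/2$ remains. Let $G$ be the set of coordinates with positive load. Every remaining $w^X$ is nonzero and supported on $G$, and every load is at most $m/N$. Hence $|G|\ge N/(2m)$.

\emph{The subspace.} Consider $\bH=\nu\sum_{X\in\calX}w^X(w^X)^\top$ as an operator on $\R^G$. Its diagonal entries are at least $1/(2N)$. The sets containing a given $I$ have mass at most $(m/N)^{|I|}$. So the off-diagonal part of $\bH$ has entries at most $m^2/N^2$ in absolute value, and Frobenius norm at most $m^2/N$. That part has at most $16m^4$ eigenvalues below $-1/(4N)$. Therefore $\bH$ has at most $16m^4$ eigenvalues below $1/(4N)$. Let $E_G$ be the span of their eigenvectors.

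Given $v$ orthogonal to $E_G$, let $\lambda_X=\ip{w^X}{\bH^{-1}v}$, where the inverse is taken on the orthogonal complement of $E_G$. Then
\[
v=\nu\sum_{X\in\calX}\lambda_Xw^X,\qquad\nu\sum_{X\in\calX}\lambda_X^2=\ip{v}{\bH^{-1}v}\le4N\|v\|^2 .
\]
Put $\beta_I=\nu\sum_{X\in\calX,\,X\supseteq I}\lambda_X\kappa^X_I$. The identity in \eqref{eq:level} follows from \eqref{eq:collision}. For $|I|=d$, Cauchy--Schwarz gives $\beta_I(p)^2\le4(m/N)^d\,\nu\sum_{X\supseteq I}\lambda_X^2$. Each $X$ has at most $m^d$ subsets of size $d$, so summing over $I$ proves the inequality in \eqref{eq:level}. The same computation with $\kappa^X_I(p)-\kappa^X_I(p')$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Start with $S_1=U$. As long as $N_i=|S_i|\ge N_0$, apply Lemma~\ref{lem:level} to $S_i$ to obtain $G_i$, and put $S_{i+1}=S_i\setminus G_i$. There are at most $2m\ln n+1\le K$ steps. Let $J$ be the final set and let $E=\bigoplus_iE_{G_i}$. Set $\omega_j=1/N_i$ for $j\in G_i$, and $\omega_j=0$ elsewhere. The bounds on $\dim E$ and $\sum_j\omega_j$ follow.

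Suppose $v\in\R^{G_i}$ is orthogonal to $E_{G_i}$. By \eqref{eq:parseval}, the terms of \eqref{eq:level} with $|I|=d$ total at most $4\sqrt{N_i}\|v\|(K^3/N_i)^{d/2}$ in absolute value. Since $N_i\ge4K^3$, these bounds sum to at most
\begin{equation}\label{eq:tails}
8K^3\|v\|/\sqrt{N_i}\ \text{ over }d\ge2,\qquad 8K^{9/2}\|v\|/N_i\ \text{ over }d\ge3 .
\end{equation}

For the first claim, the restriction of $v-\Pi v$ to $G_i$ is orthogonal to $E_{G_i}$ and has norm at most $\|v_{G_i}\|$. So the inner product is at most $8K^3\sum_i\|v_{G_i}\|/\sqrt{N_i}\le8K^{7/2}\|v\|_\omega$ in absolute value.

For the second claim, apply Lemma~\ref{lem:level} to each $v_{G_i}$, and note that $\|v_{G_i}\|\le\sqrt{N_i}\|v\|_\infty$. Place $\beta_{\{j,j'\}}(p)/2$ in positions $(j,j')$ and $(j',j)$, and sum these matrices over $i$ to obtain $\bB(p)$. Each step contributes at most $4K^2\|v\|_\infty$ to the norm of $\bB$ and to its Lipschitz constant. By \eqref{eq:tails}, it contributes at most $8K^{9/2}\|v\|_\infty/\sqrt{N_0}$ to the error. There are at most $K$ steps.
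\end{proof}

\section{Attack Against Incremental Sketches}\label{sec:attack}
\begin{definition}[Spread distribution]
A distribution $\mu$ on pairs $(x,y)$ of vectors in $\{0,\dots,M\}^n$ is \emph{$D$-spread} if $\E(y-x)(y-x)^\top\preceq(nM^2/D)\,\bI$.
\end{definition}

In the \emph{pair game} for $\mu$, each query $z$ is preceded by the announcement of a pair $(x,y)$ in the support of $\mu$, and the responder returns a bit. The answer $1$ is wrong if $\|z-x\|_1\le\delta nM$, and the answer $0$ is wrong if $\|z-y\|_1\le\delta nM$. We use the parameters
\[
\rho=K^{-2},\quad\theta=K^{-11},\quad P=K^{151},\quad L=P^3,\quad D=L^2,\quad T=L^4,\quad\Lambda=4L+2 .
\]

\begin{theorem}\label{thm:main}
Let $M=1$ and $n\ge D$, and let $\mu$ be $D$-spread. The attack in Figure~\ref{fig:attack} uses $P(L+1)$ samples from $\mu$, makes $PT=\poly(K)$ queries in $\{0,1\}^n$, and performs $n\cdot\poly(K)$ arithmetic operations. For every $k$-bit incremental sketch and every responder, with probability at least $0.9$ at least $PT/6$ answers in the pair game are wrong.
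\end{theorem}

Here a draw of a scalar random variable or an evaluation of $\psi$ counts as one operation.

\subsection{Construction and Analysis Overview}
The attack has $P$ phases of $T$ queries each, and phase $t$ produces a noise direction $r_t$. Half of the queries test the responder. The others measure its gradient under one of $2L+1$ distributions of the mean, which we call \emph{stations}.

\begin{figure}[t]
\begin{framed}
\noindent For $t=1,\dots,P$:
\begin{enumerate}
\item Let $U=\{j:\sum_{t'<t}|r_{t',j}|<1\}$. The other coordinates are \emph{frozen}.
\item Draw $(x^l,y^l)\sim\mu$ for $l=0,\dots,L$ and uniform $\sigma^1,\dots,\sigma^L\in\{\pm1\}^n$, all independently. Announce $(x^0,y^0)$. Put $\hat x=\frac\delta4\mathbf 1+(1-\frac\delta2)x^0$ and $u^l=(1-\frac\delta2)(y^l-x^l)_U$.
\item Repeat $T$ times. Draw fresh independent smooth variables $\xi_{t'}$ and $\xi'_l$, and put
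\[q=\theta\sum_{t'<t}\xi_{t'}r_{t'}+\frac\theta L\sum_{l=1}^L\xi'_lu^l .\]
Privately choose a type, each test with probability $1/4$ and each station with probability $1/\Lambda$, and form the mean $p$:
\begin{itemize}
\item \emph{Low test:} $p=\hat x+q$. \quad \emph{High test:} $p=\hat x+u^0+q$.
\item \emph{Station $*$:} $p=\hat x+\tau u^0+q$, with $\tau$ uniform in $[0,1]$.
\item \emph{Station $(b,l)\in\{0,1\}\times[L]$:} $p=\hat x+\tau u^0+q+\rho\sigma^l$, where $\tau\in[0,1]$ has density $2(1-\tau)$ if $b=0$ and $2\tau$ if $b=1$.
\end{itemize}
Query $z\sim p$ and receive the answer $a\in\{0,1\}$.
\item For each station $s$, let $\hat g^s=\frac\Lambda T\sum a\,\phi^p(z)$, summed over the queries at $s$ in this phase. Let $r^s=\hat g^s_U/(2K)$, replaced by $0$ if $\|r^s\|_\infty>1$.
\item For $l\in[L]$, let $\hat h_l=\frac{\Lambda L}{T\theta}\sum a\,\psi(\xi'_l)$, summed over the queries at $*$ in this phase. Let $r^\circ=\sum_{l=1}^L\hat h_lu^l/(\sqrt L\|\hat h\|)$, or $0$ if $\hat h=0$.
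\item With probability $1/3$ each, let $r_t$ be $r^\circ$, or $r^*$, or $r^{(b,l)}$ for a uniform $(b,l)$.
\end{enumerate}
\end{framed}
\caption{The attack.}\label{fig:attack}
\end{figure}

Each $r_t$ is supported on the current set $U$ and has entries in $[-1,1]$. Hence
\begin{equation}\label{eq:budget}
\sum_t|r_{t,j}|\le2\quad\text{for every }j,\qquad\|q\|_\infty\le3\theta .
\end{equation}
Since $\rho+3\theta\le\delta/8$, every mean $p$ used by the attack lies in $\calC$.

Fix a phase and the choices made in its Step 2. For a rule $R$, a station $s$ and $l\in[L]$, define
\[
g^s(R)=\E_{p\sim s}\nabla F_R(p),\qquad h_l(R)=\ip{g^*(R)}{u^l},\qquad\Delta(R)=\E_q\left[F_R(\hat x+u^0+q)-F_R(\hat x+q)\right].
\]
The number $\Delta(R)$ is the advantage of $R$ on the tests. Integrating along the segment gives $\Delta(R)=\ip{g^*(R)}{u^0}$.

Conditioned on the past, the responder answers the $i$-th query of the phase according to some rule $R_i$. Let $\bar R=\frac1T\sum_iR_i$. All three quantities above are linear in $R$. By \eqref{eq:score} and \eqref{eq:smooth}, the errors $\hat g^s-g^s(\bar R)$ and $\hat h-h(\bar R)$ are therefore averages of $T$ martingale differences. For every vector $v$ fixed before the queries of the phase, this gives
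\begin{equation}\label{eq:variance}
\E\ip{v}{\hat g^s-g^s(\bar R)}^2\le\frac{\Lambda K\|v\|^2}{T},\qquad\frac1L\E\|\hat h-h(\bar R)\|^2\le\frac{\pi^2\Lambda L^2}{\theta^2T}.
\end{equation}

We call phase $t$ \emph{productive} if $\ip{g^s(R)}{r_t}\ge K^{-48}$ for some rule $R$ and some station $s$ of that phase. The analysis has three parts.
\begin{itemize}
\item \textbf{Soundness:} few coordinates are frozen, so the tests stay close to the announced pair.
\item \textbf{Completeness:} a phase in which the responder has constant advantage is productive with probability $1/\poly(K)$.
\item \textbf{Progress:} the number of productive phases is much smaller than $P$.
\end{itemize}

\subsection{Soundness}
This is the only place where we use that $\mu$ is spread.

\begin{lemma}[Soundness]\label{lem:sound}
With probability at least $0.99$, at most $\delta n/2$ coordinates are ever frozen.
\end{lemma}
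\begin{proof}
Condition on the history before a phase. For $l\ne l'$, we have $\E\ip{u^l}{u^{l'}}^2\le n^2/D$. The Gram matrix of $u^1,\dots,u^L$ thus has diagonal entries at most $n$, and its off-diagonal part has expected Frobenius norm at most $Ln/\sqrt D=n$. Since $\|r^\circ\|^2$ is at most $1/L$ times the largest eigenvalue of this matrix, $\E\|r^\circ\|^2\le2n/L$.

For a station $s$, equations \eqref{eq:parseval} and \eqref{eq:variance} give $\E\|\hat g^s\|^2\le2K+2\Lambda Kn/T$. Hence $\E\|r^s\|^2\le1+\Lambda n/T\le2n/L$.

It follows that $\E\|r_t\|_1\le n\sqrt{2/L}$. The number of frozen coordinates is at most $\sum_t\|r_t\|_1$, whose expectation is at most $n\sqrt{2/P}\le\delta n/200$. Markov's inequality completes the proof.
\end{proof}

\subsection{Completeness}
Throughout this subsection we condition on the history before a phase, which fixes $U$. We first show that any advantage is visible at the stations. The bound has to hold for all rules simultaneously, because the responder chooses its rules after Step 2.

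\begin{lemma}\label{lem:visible}
With probability at least $1-3/K$ over Step 2, every rule $R$ satisfies
\[
\Delta(R)\le\frac4K+K^4\frac{\|h(R)\|}{\sqrt L}+K^{15}\|g^*(R)_U\|+\frac{K^{22}}{2L}\sum_{b,l}\|g^{(b,l)}(R)_U\| .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pre} to $U$ with $N_0=K^{22}$. The resulting $J$ and $E$ do not depend on Step 2.

\emph{Removing the subspace.} We use the exchangeability of leverage scores, as in~\cite{CLM15}. Form the matrix whose rows $a_0,\dots,a_L$ are the projections of $u^0,\dots,u^L$ onto $E$, and let $\bH$ be the orthogonal projection onto its column space. The trace of $\bH$ is at most $K^6$, and the rows are i.i.d. So with probability at least $1-1/K$, we have $\bH_{00}\le K^7/L\le\frac12$. Condition on pairs for which this holds.

We have $a_0=\sum_{l\ge0}\bH_{0l}a_l$ and $\sum_{l\ge0}\bH_{0l}^2=\bH_{00}$. For $l\ge1$, put $c_l=\bH_{0l}/(1-\bH_{00})$. Then $a_0=\sum_{l\ge1}c_la_l$ and $\|c\|^2=\bH_{00}/(1-\bH_{00})$. In particular, $\|c\|\le K^4/(2\sqrt L)$ and $\|c\|_1\le K^4/2$. Thus
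\[
u^0=\sum_{l\ge1}c_lu^l+v'+v,
\]
where $v'\in\R^J$, the vector $v\in\R^{U\setminus J}$ is orthogonal to $E$, and both have entries at most $K^4$ in absolute value. Since $\|v'\|\le K^{15}$,
\begin{equation}\label{eq:split}
\Delta(R)\le K^4\|h(R)\|/\sqrt L+K^{15}\|g^*(R)_U\|+\ip{g^*(R)}{v}.
\end{equation}
We bound the last term through four approximations, each with error at most $1/K$ for every $R$.

\emph{Passing to the Hessian.} Let $\bB$ be the affine map that Lemma~\ref{lem:pre} gives for $v$. Put $\bB_0=\bB(\hat x)$ and $\bB_1=\bB(\hat x+u^0)$, so that $\|\bB_b\|_F\le K^8$. Let $p=\hat x+\tau u^0+q$. First, we replace $\ip{\nabla F_R(p)}{v}$ by $\ip{\bB(p)}{\nabla^2F_R(p)}$, with error at most $K^{10}/K^{11}$. Second, we replace $\bB(p)$ by $\bB(p-q)=(1-\tau)\bB_0+\tau\bB_1$, with error at most $3\theta K^8\cdot\sqrt2K$.

Let $\nu_b$ be the law of $\hat x+\tau u^0+q$ when $\tau$ has the density used at the stations $(b,l)$. Multilinearity gives $\E_\sigma[\sigma_j\partial_iF_R(p+\rho\sigma)]=\rho\,\partial_i\partial_jF_R(p)$ for uniform signs $\sigma$. So $\ip{g^*(R)}{v}$ is within $2/K$ of
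\begin{equation}\label{eq:hessian}
\frac12\sum_b\E_{p\sim\nu_b}\ip{\bB_b}{\nabla^2F_R(p)}=\frac1{2\rho}\sum_b\E_\sigma\ip{\bB_b\sigma}{\E_{p\sim\nu_b}\nabla F_R(p+\rho\sigma)}.
\end{equation}

\emph{Sampling the shifts.} Let $y_b(\sigma)=\bB_b\sigma$ if $\|\bB_b\sigma\|\le K^{20}$, and $y_b(\sigma)=0$ otherwise. Then $\E\|\bB_b\sigma-y_b(\sigma)\|\le\|\bB_b\|_F^2/K^{20}\le K^{-4}$. Third, we replace $\bB_b\sigma$ by $y_b(\sigma)$ in \eqref{eq:hessian}, with error at most $K^{-4}\sqrt K/\rho$. The result is
\[
\frac1{2\rho}\sum_b\sum_\gamma R(\gamma)\,\E_\sigma Z_{b,\gamma}(\sigma),\qquad\text{where }Z_{b,\gamma}(\sigma)=\ip{y_b(\sigma)}{\E_{p\sim\nu_b}\nabla F_\gamma(p+\rho\sigma)}.
\]
The functions $Z_{b,\gamma}$ depend neither on $R$ nor on $\sigma^1,\dots,\sigma^L$. By Minkowski's inequality and Lemma~\ref{lem:envelope}, $\sum_\gamma(\E Z_{b,\gamma}^2)^{1/2}\le K^{22}$. Therefore
\[
\E\sum_\gamma\Big|\frac1L\sum_{l=1}^LZ_{b,\gamma}(\sigma^l)-\E_\sigma Z_{b,\gamma}(\sigma)\Big|\le\frac{K^{22}}{\sqrt L}.
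\]
With probability at least $1-2/K$, the sum over $\gamma$ is at most $K^{23}/\sqrt L\le\rho/K$ for both values of $b$. Fourth, on this event we replace $\E_\sigma$ by the average over the $\sigma^l$. We conclude that every $R$ satisfies
\[
\ip{g^*(R)}{v}\le\frac4K+\frac1{2\rho L}\sum_{b,l}\ip{y_b(\sigma^l)}{g^{(b,l)}(R)}.
\]
Each $y_b(\sigma^l)$ is supported on $U$ and has norm at most $K^{20}$. Together with \eqref{eq:split}, this proves the lemma.
\end{proof}

The estimate $\hat g^s$ may be far from $g^s(\bar R)$ in Euclidean norm, since $T$ may be much smaller than $n$. The next lemma shows that it nevertheless has the right correlation.

\begin{lemma}\label{lem:estimates}
For every outcome of Step 2, with probability at least $1-1/K$ the following hold for all stations $s$:
\[
\ip{g^*(\bar R)}{r^\circ}\ge\frac{\|h(\bar R)\|}{\sqrt L}-2K^{-47},\qquad\ip{g^s(\bar R)}{r^s}\ge\frac{\|g^s(\bar R)_U\|^2-K^{-47}}{2K}.
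\]
\end{lemma}
\begin{proof}
Write $h=h(\bar R)$. By \eqref{eq:variance}, we have $\|\hat h-h\|\le K^{-47}\sqrt L$ except with probability $50K^{116}/L$. If $\hat h\ne0$, then $\sqrt L\ip{g^*(\bar R)}{r^\circ}=\ip{h}{\hat h}/\|\hat h\|\ge\|h\|-2\|\hat h-h\|$, which gives the first claim. If $\hat h=0$, the right side of that claim is negative.

Now fix $s$. Write $g=g^s(\bar R)=\sum_\gamma\bar R(\gamma)g_\gamma$, where $g_\gamma=\E_{p\sim s}\nabla F_\gamma(p)$. The vectors $g_\gamma$ are fixed before the queries, and $\sum_\gamma\|g_\gamma\|\le K^2$ by Lemma~\ref{lem:envelope}. Hence \eqref{eq:variance} gives
\[
\E|\ip{g_U}{\hat g^s-g}|\le\sum_\gamma\E|\ip{(g_\gamma)_U}{\hat g^s-g}|\le K^2\sqrt{\Lambda K/T}.
\]
So $\ip{g_U}{\hat g^s}\ge\|g_U\|^2-K^{-47}$ except with probability $K^{50}\sqrt{\Lambda/T}$. By Chebyshev's inequality, station $s$ is chosen at most $2T/\Lambda$ times except with probability $\Lambda/T$. In that case $\|\hat g^s\|_\infty\le2K$, so $r^s$ is not replaced by zero, and the second claim follows.

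There are fewer than $\Lambda\le5L$ stations, and $T=L^4$ with $L=K^{453}$. The failure probabilities therefore sum to less than $1/K$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
In each phase, $\Pr[\Delta(\bar R)\ge0.1]\le4/K+K^{24}\Pr[\text{the phase is productive}]$.
\end{lemma}
\begin{proof}
Suppose that $\Delta(\bar R)\ge0.1$ and that the events of Lemmas~\ref{lem:visible} and~\ref{lem:estimates} hold. It suffices to show that Step 6 then makes the phase productive with probability at least $K^{-24}$.

One of the last three terms in Lemma~\ref{lem:visible} is at least $0.03$ for $R=\bar R$. If it is the first or the second, then by Lemma~\ref{lem:estimates} the choice $r^\circ$ or $r^*$, respectively, is productive. Otherwise, the norms $\|g^{(b,l)}(\bar R)_U\|$ have average at least $2K^{-23}$. Each is at most $\sqrt K$, so at least a $K^{-47/2}$ fraction of them are at least $K^{-23}$. Every such choice is productive, since $(K^{-46}-K^{-47})/(2K)\ge K^{-48}$. Finally, $K^{-47/2}/3\ge K^{-24}$.
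\end{proof}

\subsection{Bounding the Number of Productive Phases}
We use the determinant argument familiar from online leverage scores~\cite{CMP20}.

\begin{lemma}[Progress]\label{lem:progress}
In every execution, at most $K^{126}$ phases are productive.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pre} with $U=[n]$ and $N_0=4K^3$. The projection $\Pi$ has rank at most $K^6$. By \eqref{eq:budget},
\begin{equation}\label{eq:weights}
\sum_t\|r_t\|_\omega^2\le\sum_j\omega_j\sum_t|r_{t,j}|\le2K .
\end{equation}
So at most $8K^{105}$ phases have $K^4\|r_t\|_\omega>K^{-48}/2$.

Let $t$ be any other productive phase, with witness $g=g^s(R)$. The vector $g$ is an average of gradients at points of $\calC$. So $\|g\|^2\le K$, and the first part of Lemma~\ref{lem:pre} applies to $g$. In particular, $\ip{g}{\Pi r_t}\ge K^{-48}/2$.

For $t'<t$, equation \eqref{eq:smooth} gives $\theta\ip{g}{r_{t'}}=\E_{p\sim s}[F_R(p)\psi(\xi_{t'})]$. The variables $\psi(\xi_{t'})/\pi$ are orthonormal and $|F_R|\le1$. Bessel's inequality yields $\sum_{t'<t}\ip{g}{r_{t'}}^2\le\pi^2K^{22}$. Let $\bV_t=\bI+\sum_{t'<t}(\Pi r_{t'})(\Pi r_{t'})^\top$. Using Lemma~\ref{lem:pre} and \eqref{eq:weights}, we get
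\[
g^\top\bV_tg\le K+2\sum_{t'<t}\ip{g}{r_{t'}}^2+2K^8\sum_{t'<t}\|r_{t'}\|_\omega^2\le20K^{22}.
\]
By the matrix determinant lemma and Cauchy--Schwarz,
\[
\frac{\det\bV_{t+1}}{\det\bV_t}=1+(\Pi r_t)^\top\bV_t^{-1}\Pi r_t\ge1+\frac{\ip{g}{\Pi r_t}^2}{g^\top\bV_tg}\ge1+\frac{K^{-118}}{80}.
\]
The determinant starts at $1$ and never decreases, and $\ln\det\bV_{P+1}\le K^6\ln(1+Pn)\le K^7$ because $P\le n$. So there are at most $160K^{125}$ such phases. The total is at most $K^{126}$.
\end{proof}

\subsection{Proof of Our Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The resource bounds can be read off Figure~\ref{fig:attack}. By Lemmas~\ref{lem:complete} and~\ref{lem:progress}, the expected number of phases with $\Delta(\bar R)\ge0.1$ is at most $4P/K+K^{150}=5P/K$. With probability at least $0.99$, there are at most $P/10$ of them.

A \emph{mismatch} is an answer $1$ on a low test or an answer $0$ on a high test. Given the past, the $i$-th query of a phase is a mismatch with probability $(1-\Delta(R_i))/4$. Over a phase, these probabilities sum to $T(1-\Delta(\bar R))/4$. On the event above, their total over all phases is at least $0.9^2PT/4>PT/5$. By Azuma's inequality, with probability at least $0.99$ the number of mismatches falls short of this total by at most $PT/30$. There are then at least $PT/6$ mismatches.

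It remains to check that mismatches are wrong answers. A low test is obtained from $x^0$ by flipping each bit independently with probability at most $3\delta/8$. A high test is obtained in the same way from a vector that agrees with $y^0$ on $U$. By Hoeffding's inequality, no test has more than $\delta n/2$ flips, except with probability $PTe^{-\delta^2n/32}\le0.01$. By Lemma~\ref{lem:sound}, with probability at least $0.99$ at most $\delta n/2$ coordinates lie outside $U$. On these events, every test is within distance $\delta n$ of the corresponding member of the pair. A union bound completes the proof.
\end{proof}

\section{Constructing the Hard Input Distribution}\label{sec:distribution}
We now allow any $M\ge1$. The parameters $K,P,L,D,T$ are defined as before, with $nM$ in place of $n$, and we put $Q=PT$. Note that $Q\ge17D$.

\begin{corollary}\label{cor:alphabet}
Let $n\ge2D$, and let $\mu$ be a $2D$-spread distribution on pairs in $\{0,\dots,M\}^n$. There is an attack with $Q$ queries such that, for every $k$-bit incremental sketch and every responder, with probability at least $0.9$ at least $Q/6$ answers in the pair game are wrong.
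\end{corollary}
\begin{proof}
Represent each coordinate as the sum of a block of $M$ bits. Composing $A$ with the block sums gives a $k$-bit incremental sketch on $\{0,1\}^{nM}$, and taking block sums does not increase $\ell_1$ distances. Lift $(x,y)\sim\mu$ to $(\tilde x,\tilde y)$ by placing the required number of ones uniformly in each block, independently for all blocks and both vectors.

The indicator of a uniform subset of fixed size has covariance at most $\frac12\bI$. So given $(x,y)$, the vector $\tilde y-\tilde x$ has covariance at most $\bI$. Let $a\in\R^{nM}$ be a unit vector, and let $\bar a\in\R^n$ list its block averages, so that $\|\bar a\|^2\le1/M$. Then
\[
\E\ip{a}{\tilde y-\tilde x}^2\le\E\ip{\bar a}{y-x}^2+1\le\frac{nM}{2D}+1\le\frac{nM}D .
\]
The lifted distribution is $D$-spread, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal P$ be a set of pairs in $\{0,\dots,M\}^n$, and let $1\le d\le n$. Either $\mathcal P$ supports a $d$-spread distribution, or there is an integer matrix $\bC$ with at most $2d$ rows and entries in $[-n,n]$ such that $\bC x\ne\bC y$ for all $(x,y)\in\mathcal P$.
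\end{lemma}
\begin{proof}
Assume that $\mathcal P$ is nonempty and supports no $d$-spread distribution. By the minimax theorem, there is a positive semidefinite $\bY$ of trace $1$ with $u^\top\bY u>nM^2/d$ for every difference $u=y-x$ of a pair in $\mathcal P$. Eigenvalues of $\bY$ that are at most $1/(2d)$ contribute at most $nM^2/(2d)$ to this form. There are fewer than $2d$ other eigenvalues, and they sum to at most $1$. So for each $u$, one of their orthonormal eigenvectors $e$ satisfies $\ip eu^2>nM^2/(2d)\ge M^2/2$.

Let the rows of $\bC$ be the vectors $ne$, with each entry rounded to the nearest integer. Rounding changes $\ip{ne}{u}$ by at most $nM/2<nM/\sqrt2$. Hence $\bC u\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $n<2D$, take $\bC=\bI$. Otherwise, apply Lemma~\ref{lem:dual} with $d=2D$ to the \emph{conflicting} pairs, those with $f(y)-f(x)>2(\eps+\delta)$.

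If we obtain a matrix $\bC$, then on each fiber of $\bC$ the values of $f$ lie in an interval of length $2(\eps+\delta)$. The midpoint of this interval is the required estimate.

If we obtain a spread distribution, run the attack of Corollary~\ref{cor:alphabet}. Convert each estimate into a bit by comparing it with $(f(x)+f(y))/2$ for the announced pair. This defines a responder for the pair game. If $\|z-x\|_1\le\delta nM$, then an estimate of $f(z)$ with error at most $\eps$ is at most $f(x)+\delta+\eps$, which is below the threshold. The same reasoning applies near $y$. So every wrong bit comes from an estimate with error greater than $\eps$.
\end{proof}

\section{Attacks for Symmetric Problems}
\begin{lemma}\label{lem:orbit}
Let $x,y\in\{0,\dots,M\}^n$ have equal sums, with $n\ge2$. Applying the same uniformly random permutation to both gives an $n/2$-spread distribution. If $x,y$ are simple graphs on $v\ge4$ vertices with equally many edges, then applying the same uniformly random relabeling of the vertices gives a $(v-1)/8$-spread distribution.
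\end{lemma}
\begin{proof}
Let $u$ be the permuted difference. In both cases, the rows of $\E uu^\top$ sum to zero. In the first case, symmetry gives
\[\E uu^\top=\frac{\|y-x\|^2}{n-1}\Big(\bI-\frac1n\mathbf 1\mathbf 1^\top\Big)\preceq2M^2\bI .\]
In the second case, consider the row of a vertex pair $e$. The $2v-3$ entries indexed by pairs that meet $e$ lie in $[-1,1]$. The remaining entries are all equal, so their absolute values also sum to at most $2v-3$. The operator norm is thus at most $4v$, and $\binom v2/(4v)=(v-1)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
By the assumption on $f$, there is a conflicting pair with equal sums. By invariance, all of its images under the symmetry are conflicting. Since $Q\ge17D$, Lemma~\ref{lem:orbit} gives a $2D$-spread distribution on conflicting pairs. We conclude as in the proof of Theorem~\ref{thm:dichotomy}.
\end{proof}

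\begin{proof}[Proof of Theorem~\ref{thm:lzero}]
Choose a constant $\delta>0$ with $\alpha(1/M+\delta M)<1-\delta M$. Use only the first $n'$ coordinates, where $n'$ is a multiple of $M$ and $n'\ge4D$. As $D$ depends only polylogarithmically on $n'$, we may take $n'=\poly(k)$, and then $Q=\poly(k)$.

Let $x$ have $n'/M$ entries equal to $M$ and the rest zero, and let $y$ have all $n'$ entries equal to $1$. Their sums agree, so Lemma~\ref{lem:orbit} and Corollary~\ref{cor:alphabet} apply. A vector within $\ell_1$ distance $\delta n'M$ of a permutation of $x$ has at most $(1/M+\delta M)n'$ nonzero entries. A vector within this distance of $y$ has at least $(1-\delta M)n'$. An $\alpha$-approximation distinguishes the two cases, so the attack forces it to fail.

For entries in $\{-1,0,1\}$, identify the alphabet with $\{0,1,2\}$ by a shift. Take $x=0$, and let $y$ have $n'/2$ entries equal to $1$ and $n'/2$ equal to $-1$. The two bounds on the support size become $2\delta n'$ and $(1-2\delta)n'$. With $\delta=1/(8\alpha)$, their ratio exceeds $\alpha$, and both $n'$ and $Q$ are $\poly(k,\alpha)$.
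\end{proof}

\begin{thebibliography}{GLW$^+$26b}
\bibitem[AC24]{AC24} S.~Ahmadian and E.~Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. arXiv:2405.17780, 2024.
\bibitem[ACS25]{ACS25} S.~Ahmadian, E.~Cohen, and U.~Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. 2025.
\bibitem[BJWY22]{BJWY22} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. \emph{J. ACM}, 2022. arXiv:2003.14265.
\bibitem[CCPV26]{CCPV26} M.~Chen, S.~Chakraborty, A.~Pavan, and N.~V. Vinodchandran. Pseudodeterministic approximation of frequency moments requires linear space. arXiv:2612.17953, 2026.
\bibitem[CLM$^+$15]{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[CMP20]{CMP20} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. \emph{Theory of Computing}, 2020.
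\bibitem[CNS$^+$26]{CNS26} E.~Cohen, J.~Nelson, T.~Sarl\'os, M.~Singhal, and U.~Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. In \emph{SODA}, 2026. Revised version, arXiv:2411.06370.
\bibitem[CS26]{CS26} E.~Cohen and U.~Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
\bibitem[GLW$^+$24]{GLW24} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. A strong separation for adversarially robust $\ell_0$ estimation for linear sketches. arXiv:2409.16153, 2024.
\bibitem[GLW$^+$25]{GLW25} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. Lifting linear sketches: Optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.
\bibitem[GLW$^+$26a]{GLW26a} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026.
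\bibitem[GLW$^+$26b]{GLW26b} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adversarial robustness for small frequency moments and a weak equivalence theorem for turnstile streams. arXiv:2607.06312, 2026.
\bibitem[HKM$^+$20]{HKM20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. In \emph{NeurIPS}, 2020.
\bibitem[HW13]{HW13} M.~Hardt and D.~P. Woodruff. How robust are linear sketches to adaptive inputs? In \emph{STOC}, 2013. arXiv:1211.1056.
\bibitem[LNW14]{LNW14} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
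\bibitem[WZ26]{WZ26} D.~P. Woodruff and S.~Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026.
\end{thebibliography}
\end{document}
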